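# Unknown Input Observers for Regular Detectable Linear Systems – Optimal Accuracy at All Noise Levels up to a Dimension-Dependent Factor

Claude

*Autonomous unpublished manuscript*

## Summary

A linear time-invariant system is driven by an unknown input with a known amplitude bound and by noise of unknown amplitude. The system only has to satisfy the detectability and rank conditions of the steady-state Kalman filter. It is shown that a single finite-dimensional observer attains the smallest possible asymptotic worst-case error, up to a factor that depends only on the dimensions of the system. This holds for every noise amplitude and every linear functional of the state simultaneously. The observer order is also bounded in terms of the dimensions, although it may far exceed the system order. The construction replaces the special coordinate basis by a bounded number of frequency-dependent normal forms. Under the usual assumptions of linear quadratic control, the observer yields an output feedback controller with the same kind of optimality in peak performance.

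## 1 Introduction

In the absence of noise, the structure of a linear system decides whether its state can be reconstructed despite unknown inputs. Hautus showed that a linear observer exists exactly for strong\* detectable systems [1]. For bounded inputs, Levant's robust exact differentiator [2,3] removes the need for the observer matching condition [4,5]. Tranninger, Niederwieser, Seeber and Horn [6] unified these designs for strongly detectable systems by means of the special coordinate basis (SCB) [7]. They leave open the effect of measurement noise and model uncertainty, as well as the performance in a control loop.

With noise, the structure is a poor guide. An arbitrarily small change of the matrices can change the SCB and thereby the observer. Section 6 exhibits second order systems for which the linear observer of [6] misses the best accuracy by an arbitrarily large factor. Conversely, a system that is not strongly detectable may still allow accurate estimates of part of its state. The question is therefore whether one observer can extract essentially all information contained in the output, whatever the structure and the noise amplitude.

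Two groups of results come closest. If all disturbance bounds are known, set-valued and peak-to-peak estimators give worst-case optimal estimates [8,9]. They are tuned to those bounds. If the noise amplitude is unknown, optimality is well understood for the integrator chain. Levant's differentiator has the optimal order of accuracy [3]. Seeber and Haimovich attain the best constants among exact differentiators, for the first derivative by storing a window of past measurements [10], and recently for derivatives of any order [11]. For strongly observable systems, sliding mode observers come with accuracy orders for small noise, but the constants depend on the system [4].

This paper answers the question for every detectable system that is regular in the sense of Assumption 1. The system need not be stable, minimum phase or left invertible. The main result, Theorem 2, provides one finite-dimensional observer whose asymptotic worst-case error is at most $\kappa$ times that of any causal estimator. The competitor may be nonlinear, have unlimited memory, and be designed for the actual noise amplitude and for one particular functional of the state. Both $\kappa$ and the observer order are bounded in terms of the dimensions alone. The guarantee thus persists when zeros cross the imaginary axis or the relative degree changes. Theorem 3 gives a corresponding separation principle for regular linear quadratic data.

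The central step is Theorem 1. It reduces estimation at all noise levels to a bounded number of linear filters and integrator chains. The chains of the SCB describe the slopes of the Bode plot at infinite frequency, whereas here every slope has its own chain. Falling slopes lead to Levant's differentiator. Rising slopes lead to the opposite differentiation problem, with a known noise bound and an unknown derivative bound. It is solved by a filter with restarts.

Several ingredients are classical. The lower bound and its dual form come from optimal recovery [12], and the comparison of peak and $H_\infty$ gains from [13]. Combining estimates at the smallest consistent noise level is in the spirit of Lepski's method [14,15]. The restarted filter is the expanding memory polynomial filter [16], and adaptive restarts of such regressions are used in statistical forecasting [17].

Section 2 formulates the problem and Section 3 collects the tools. Section 4 derives the decomposition. The observer and the controller are designed in Section 5 and illustrated in Section 6. Section 7 discusses limitations.

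**Notation:** The symbol $|\cdot|$ denotes the largest modulus of the entries, $\mathbf 1_j$ a unit vector and $J_k$ the nilpotent upper Jordan block. Moreover, $\lfloor a\rceil^b=|a|^b\operatorname{sign}a$ and $s_\omega=s-\mathrm i\omega$. The space $H_\infty$ refers to the right half plane, and $\mathcal R$ consists of its rational elements. Complex coefficients are allowed, and the real and imaginary parts of a filter are those of its impulse response. Furthermore, $g^\sim(s)=g(-\bar s)^*$. The response of $g$ to $d$ from rest is $g*d$, and the *peak gain* is the induced $L_\infty$ norm. Constants implied by $O(1)$ and $\lesssim$ depend only on the dimensions of the system, never on its matrices or on the noise amplitude.

## 2 Problem Statement

Consider the system

$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw,\qquad x(0)=x_0, \tag{1}$$

with state $x\in\mathbb R^n$, unknown input $u\in\mathbb R^m$, noise $w\in\mathbb R^q$ and output $y\in\mathbb R^p$. A measurable signal $d=(u,w)$ is *$N$-admissible* if

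$$|u(t)|\le1,\qquad |w(t)|\le N\qquad\text{for all }t .$$

Equivalently, $|d_j|\le N_j$, where $N_j=1$ for $j\le m$ and $N_j=N$ for $j>m$. Other component-wise bounds on $u$ reduce to this case by centering and scaling. The number $N\ge0$ is unknown.

**Assumption 1.** The pair $(A,C)$ is detectable. The system is *regular*, i.e., the matrices

$$[\,D\ \ F\,]\qquad\text{and}\qquad\begin{bmatrix}A-\mathrm i\omega I&B&E\\ C&D&F\end{bmatrix},\quad\omega\in\mathbb R,$$

have full row rank.

For pure measurement noise ($E=0$, $F=I$), regularity means that $(A,B)$ has no uncontrollable mode on the imaginary axis. For $E=[I\ 0]$ and $F=[0\ I]$ it always holds. In the latter case, $w$ can also represent model errors $\Delta A\,x$ and $\Delta C\,x$ along bounded trajectories. Assumption 1 is in force throughout.

**Definition 1.** An estimator is a causal map $y\mapsto\hat x$. Its asymptotic worst-case error in direction $c\in\mathbb R^n$ is

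$$\operatorname{err}_N(c)=\sup_{R>0}\ \limsup_{t\to\infty}\ \sup\big\{|c^T(x(t)-\hat x(t))| : |x_0|\le R,\ d\text{ is $N$-admissible}\big\}.$$

If the solutions of an observer are not unique, the inner supremum includes all of them.

The supremum over $d$ is taken before the limit. Hence, the peak caused by a sudden rise of the noise counts, however late it occurs. The aim is one observer, independent of $N$ and $c$, that minimizes all numbers $\operatorname{err}_N(c)$ up to a factor $O(1)$.

## 3 Preliminaries

### 3.1 Limits of Accuracy

Choose $L$ such that $A_0=A-LC$ is Hurwitz, and let

$$\dot x_L=Ax_L+Lr,\qquad r=y-Cx_L,\qquad x_L(0)=0. \tag{2}$$

With $G(s)=(sI-A_0)^{-1}([B\ E]-L[D\ F])$ and $M=CG+[D\ F]$, one has

$$x-x_L=G*d+e^{A_0t}x_0,\qquad r=M*d+Ce^{A_0t}x_0. \tag{3}$$

By regularity, the rational right inverse $M^\dagger=M^\sim(MM^\sim)^{-1}$ is bounded on the imaginary axis. Only the degrees of $G$, $M$ and $M^\dagger$ will enter the constants.

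**Definition 2.** Let $h_N(c)$ be the supremum of $|c^Tx(0)|$ over all bounded solutions of (1) on $(-\infty,0]$ with $N$-admissible $d$ and $y=0$.

These solutions are exactly the signals $x=G*d$ with $M*d=0$, so $h_N(c)$ is finite.

**Lemma 1.**

i) Every estimator satisfies $\operatorname{err}_N(c)\ge h_N(c)$.

ii) $h_N(c)\to h_0(c)$ as $N\downarrow0$.

iii) If $(A,B,C,D)$ is strongly detectable, then $h_0=0$.

*Proof.* i) Shift a solution from Definition 2 so that it ends at time $t$. It and its negative produce the same output on $[0,t]$, and their initial states are bounded independently of $t$.

ii) The function $N\mapsto h_N(c)$ is nondecreasing. Nearly extremal inputs for $N\downarrow0$ have a weak\* limit point $d$ with $w=0$. Along the corresponding subsequence, the states converge pointwise and boundedly, so $y=0$ almost everywhere in the limit. By continuity of $x$ and compactness of the input set, $d$ can be changed on a null set to make $y$ vanish everywhere.

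iii) A solution with $w=0$ and $y=0$ obeys the zero dynamics, whose matrix is Hurwitz [6]. If it is bounded in the past, it is zero. ∎

### 3.2 Peak Gains and Duality

**Lemma 2** (cf. [13]).

i) A scalar $g\in\mathcal R$ of degree $k$ has peak gain at most $(2k+1)\|g\|_\infty$.

ii) Let $g=g_-+g_+$, where $g_+\in H_\infty$ and $g_-$ is strictly proper and rational of degree $k$, with all poles in the open right half plane. Then $\|g_-\|_\infty\le2k\|g\|_\infty$ on the imaginary axis.

*Proof.* For a balanced realization $(A',B',C')$ with Hankel singular values $\sigma_j$, the Cauchy–Schwarz inequality gives

$$\int_0^\infty|C'e^{A't}B'|\,dt=2\int_0^\infty|C'e^{A't}\,e^{A't}B'|\,dt\le2\sum_j\sigma_j .$$

Apply this to $g$ in i) and to $g_-(-s)$ in ii). In both cases $\sigma_j\le\|g\|_\infty$. ∎

For rows $g,g'\in H_\infty^{1\times(m+q)}$, write

$$\|g\|_N=\sum_jN_j\|g_j\|_\infty,\qquad g\equiv g'\iff g-g'=QM\text{ for some }Q\in H_\infty^{1\times p}.$$

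Thus $g\equiv0$ means that $g*d$ can be obtained from $r$ by stable filtering. If $g$ is rational of degree $O(1)$, so is the filter $Q=gM^\dagger$, and $Q$ is real if $g$ is.

**Lemma 3.** For all $N>0$ and $c\in\mathbb R^n$, there is a row $e\equiv c^TG$ with $\|e\|_N\le h_N(c)$.

*Proof.* Equip the continuous signals on $(-\infty,0]$ that vanish at $-\infty$ with the norm $\max_j\sup|d_j|/N_j$. On the subspace defined by $M*d=0$, the functional $d\mapsto c^T(G*d)(0)$ has norm at most $h_N(c)$. By the theorems of Hahn–Banach and Riesz, it coincides there with $(e*d)(0)$, where the entries of $e$ are Laplace transforms of measures on $[0,\infty)$. Their total variations, weighted by $N_j$, sum to at most $h_N(c)$. Hence $\|e\|_N\le h_N(c)$.

Put $g=c^TG-e$. By time invariance, $(g*d)(t)=0$ whenever $d$ is continuous, vanishes at $-\infty$ and satisfies $M*d=0$ on $(-\infty,t]$. Let $M^\dagger$ act as a noncausal Fourier multiplier on smooth, compactly supported signals $\varphi$.

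The choice $d=(I-M^\dagger M)\varphi$ shows that $g=gM^\dagger M$ on the imaginary axis. The choice $d=M^\dagger\varphi$ with $\varphi$ supported in $(0,\infty)$ shows that the bounded multiplier $gM^\dagger$ is causal. It therefore belongs to $H_\infty$, and $g\equiv0$. ∎

### 3.3 Levant's Robust Exact Differentiator

Let $k\ge2$ and $\eta=f+\nu$, where $f^{(k)}$ and $\nu$ are bounded and measurable on $[0,\infty)$. Suppose that

$$|\nu(t)|\le L_0,\qquad|f^{(k)}(t)|\le L_1\qquad\text{for }t\ge t_*,$$

with $L_0,L_1>0$. One of these bounds is called *known* and is required to hold for all $t\ge0$.

**Definition 3.** A differentiator that uses only $\eta$ and the known bound is *order optimal* if it has the following properties.

i) With $\mu_k$ depending only on $k$, there is a time $T$ such that
$$|\hat f_j(t)-f^{(j)}(t)|\le\mu_kL_0^{1-j/k}L_1^{j/k},\qquad 1\le j\le k-1,\quad t\ge T. \tag{4}$$

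ii) For fixed $L_0,L_1$, both $T$ and the errors on $[0,\infty)$ are uniformly bounded when $t_*$, $\sup|\nu|$, $\sup|f^{(k)}|$ and the initial values $f(0),\dots,f^{(k-1)}(0)$ range over a bounded set.

iii) If $t_*=0$ and the initial values vanish, then (4) holds with $T=0$.

**Proposition 1** (Levant [3,18]). Let $L_1$ be known. For suitable gains $\lambda_j$ depending only on $k$, the differentiator

$$\dot{\hat f}_j=\hat f_{j+1}+\lambda_jL_1^{(j+1)/k}\lfloor\eta-\hat f_0\rceil^{(k-1-j)/k},\qquad\hat f_j(0)=0,\quad0\le j<k,$$

with $\hat f_k=0$ and solutions in the sense of Filippov, is order optimal.

The uniformity in Definition 3 follows from the usual homogeneity argument. Let $L_1=1$ and $V=\max_{j<k}|\hat f_j-f^{(j)}|^{1/(k-j)}$. The noise-free error inclusion is uniformly finite-time stable, and its solutions depend upon the noise upper semicontinuously. By homogeneity, there are thus $T_0,\epsilon,c_0>0$ with the following property for every $\lambda>0$. If $V(0)\le\lambda$ and $|\nu|\le\epsilon\lambda^k$, then $V\le c_0\lambda$ on $[0,\lambda T_0]$ and $V(\lambda T_0)\le\lambda/2$. Iterating this statement, and halving $\lambda$ as long as the noise bound permits, gives i)–iii).

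## 4 A Uniform Structural Decomposition

### 4.1 Local Normal Forms

The kernel of $M$ over the field of rational functions describes the combinations of input and noise that are invisible in the output. It is diagonalized without mixing $u$ and $w$ in the sense of

**Definition 4.** A *chart* is an invertible rational matrix $T=\operatorname{diag}(T_u,T_w)$, with blocks of sizes $m$ and $q$, together with a basis of $T\ker M$. The basis vectors have pairwise disjoint supports. Each is either a unit vector or a *pair*

$$\mathbf n=\gamma s_\omega^k\mathbf 1_a-\mathbf 1_b, \tag{5}$$

where $\gamma>0$, $\omega\in\mathbb R$, $k\ge0$ is an integer, and exactly one of the indices $a,b$ is at most $m$.

**Lemma 4.** There are $O(1)$ charts $T_\pi$, with degrees and exponents $k$ of size $O(1)$, such that for all but finitely many $\lambda\in\mathbb R$ one of them satisfies

$$|T_\pi(\mathrm i\lambda)|+|T_\pi(\mathrm i\lambda)^{-1}|\lesssim1 .$$

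*Proof.* A chart is built for given $\lambda$ by rational operations, whose pivots are selected at $s=\mathrm i\lambda$.

*Step 1.* Select $p$ columns of $M(\mathrm i\lambda)$ with a determinant of largest modulus. Denote the corresponding variables by $u',w'$ and the remaining ones by $u'',w''$. Then $Md=0$ reads

$$u'=Z_{11}u''+Z_{12}w'',\qquad w'=Z_{21}u''+Z_{22}w''.$$

By Cramer's rule, all coefficients have modulus at most one at $\mathrm i\lambda$. Replace $u'$ by $u'-Z_{11}u''$ and $w'$ by $w'-Z_{22}w''$. This leaves the decoupled equations $u'=Z_{12}w''$ and $w'=Z_{21}u''$.

*Step 2.* Gaussian elimination with complete pivoting gives $Z_{12}=U_1Z_0U_2$ with $Z_0$ rectangular diagonal. Up to permutations, $U_1$ and $U_2$ are unit triangular with entries of modulus at most one at $\mathrm i\lambda$. Their inverses are therefore $O(1)$ there. Replace $u'$ by $U_1^{-1}u'$ and $w''$ by $U_2w''$, and treat $Z_{21}$ likewise. The kernel now has a basis with disjoint supports. It consists of unit vectors and of vectors $\phi\mathbf 1_a-\mathbf 1_b$, with $\phi\ne0$ rational and $a,b$ in different blocks.

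There are $O(1)$ possible selections in these two steps, and all resulting functions have degree $O(1)$. Exclude the finitely many $\lambda$ for which a nonzero one among them has a zero or a pole at $\mathrm i\lambda$. For the other $\lambda$, elimination commutes with evaluation.

*Step 3.* Write $\phi$ as a constant times $O(1)$ factors $(s-z_l)^{\pm1}$. Let $\omega$ be a number among the $\operatorname{Im}z_l$ that is closest to $\lambda$, or $\omega=0$ if $\phi$ is constant. Since $|\lambda-\omega|\le|\mathrm i\lambda-z_l|$, the triangle inequality gives

$$\frac12\le\frac{|\mathrm i\lambda-z_l|}{\max\{|\lambda-\omega|,\,|z_l-\mathrm i\omega|\}}\le2 .$$

Replace $s-z_l$ by $s_\omega$ if $|z_l-\mathrm i\omega|\le|\lambda-\omega|$, and by the constant $|z_l-\mathrm i\omega|$ otherwise. Replace the leading constant by its modulus. The result is a monomial $\gamma s_\omega^k$ with $k\in\mathbb Z$, for which there are $O(1)$ possibilities.

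The ratio $\gamma s_\omega^k/\phi$ and its reciprocal are $O(1)$ at $\mathrm i\lambda$. Multiplying coordinate $a$ by this ratio gives the form (5). If $k<0$, divide the basis vector by $-\gamma s_\omega^k$ and interchange $a$ and $b$. ∎

The charts are now made stable and joined. Define

$$\chi_\pi=\big(1+\operatorname{tr}T_\pi T_\pi^\sim+\operatorname{tr}(T_\pi T_\pi^\sim)^{-1}\big)^{-1},\qquad\chi=\sum_\pi\chi_\pi^2 .$$

On the imaginary axis, $|\chi_\pi T_\pi^{\pm1}|\le1$, and $1/\chi\lesssim1$ by Lemma 4. Let $\beta_0$ be a Blaschke product of degree $O(1)$ that cancels the right half plane poles of all matrices $\chi_\pi T_\pi$, $\chi_\pi T_\pi M^\dagger$ and $\chi_\pi T_\pi^{-1}/\chi$. Put

$$R_\pi=\epsilon\beta_0\chi_\pi T_\pi,\qquad S_\pi=\epsilon^{-1}\beta_0\chi_\pi T_\pi^{-1}/\chi,\qquad\beta=\beta_0^2 .$$

By Lemma 2, $\epsilon>0$ can be chosen with $1/\epsilon\lesssim1$ such that every $R_\pi$ has peak gain at most one. These matrices have the following properties.

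- **(p.1)** $R_\pi$ and $S_\pi$ are block diagonal and belong to $\mathcal R$, with degrees and $H_\infty$ norms $O(1)$. If $d$ is $N$-admissible, so is $R_\pi*d$.
- **(p.2)** $\sum_\pi S_\pi R_\pi=\beta I$.
- **(p.3)** $MS_\pi\mathbf n=0$ for every basis vector $\mathbf n$ of chart $\pi$.
- **(p.4)** If a row $f\in H_\infty$ annihilates all basis vectors of chart $\pi$, then $fR_\pi\equiv0$.

For (p.4), note that the columns of $R_\pi(I-M^\dagger M)$ lie in $T_\pi\ker M$. Hence $fR_\pi=(fR_\pi M^\dagger)M$, and $R_\pi M^\dagger\in\mathcal R$.

### 4.2 Integrator Chains and Elementary Signals

To each pair (5) of chart $\pi$ with $k\ge2$, associate the chain

$$\dot\xi=(\mathrm i\omega I+J_k)\xi+\gamma^{-1}\mathbf 1_kv_a-\ell\eta,\qquad\eta=\xi_0+v_b,\qquad v=R_\pi*d. \tag{6}$$

Here $\xi=(\xi_0,\dots,\xi_{k-1})^T$ starts at zero. The gain $\ell=\big(\binom k1,\dots,\binom kk\big)^T$ places all poles at $\mathrm i\omega-1$. Let $\Xi_j$ be the transfer row from $v$ to $\xi_j$. The input $v=\mathbf n(s)e^{st}$ admits the particular solution $\xi_j=s_\omega^je^{st}$ with $\eta=0$. Consequently,

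$$\Xi_j\mathbf n=s_\omega^j,\qquad(\Xi_0+\mathbf 1_b^T)R_\pi\equiv0, \tag{7}$$

where the second relation uses (p.4). The chain output $\eta$ is thus available from $r$.

**Definition 5.** A real row $g\in\mathcal R^{1\times(m+q)}$ of degree $O(1)$ is *elementary with exponent* $\alpha$ in each of the following cases.

i) It acts only on $u$, has peak gain $O(1)$, and $\alpha=0$.

ii) It acts only on $w$, has peak gain $O(1)$, and $\alpha=1$.

iii) It is the real or imaginary part of $\gamma^{j/k}\Xi_jR_\pi$ for a chain (6) and $1\le j\le k-1$. Here $\alpha=1-j/k$ if $a\le m$, and $\alpha=j/k$ otherwise, so that $N^\alpha=N_b^{1-j/k}N_a^{j/k}$.

Section 5 shows that elementary signals $g*d$ can be estimated with error $O(N^\alpha)$ without knowledge of $N$. That boundedly many of them suffice is the content of

**Theorem 1.** Under Assumption 1, there are $n_g=O(1)$ elementary rows $g_l$, with exponents $\alpha_l$, such that for every $N>0$ and $c\in\mathbb R^n$ some $\theta\in\mathbb R^{n_g}$ satisfies

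$$c^TG\equiv\sum_l\theta_lg_l,\qquad\sum_l|\theta_l|N^{\alpha_l}\lesssim h_N(c). \tag{8}$$

The proof uses the following splitting, which is established in the Appendix.

**Lemma 5.** Let $\Delta$ be a Hurwitz polynomial and $\mathcal F=\{P/\Delta:\deg P\le\deg\Delta\}$. Let $k\ge1$, $\rho>0$ and $\omega\in\mathbb R$. Suppose that $\Delta\psi$ is a polynomial and that $|\psi|\le1+|s_\omega/\rho|^k$ on the imaginary axis. Then

$$\psi=\psi_0+\sum_{j=1}^{k-1}\vartheta_js_\omega^j+s_\omega^k\psi_k,\qquad\psi_0,\psi_k\in\mathcal F,\quad\vartheta_j\in\mathbb C, \tag{9}$$

where $\|\psi_0\|_\infty+\sum_j|\vartheta_j|\rho^j+\rho^k\|\psi_k\|_\infty$ is bounded in terms of $k$ and $\deg\Delta$ only.

*Proof of Theorem 1.* Take $e$ from Lemma 3 and abbreviate $h=h_N(c)$. The row $e$ depends on $N$ and need not be rational. It will be moved into a fixed finite-dimensional space without leaving its equivalence class.

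*Step 1: localization.* Write $e/\beta=e_-+e_+$, where $e_-$ is the sum of the principal parts at the zeros of $\beta$ and $e_+\in H_\infty$. Lemma 2 ii), applied to each entry, gives $\|e_-\|_N+\|e_+\|_N\lesssim h$, with norms taken on the imaginary axis. By (p.2) and the block structure in (p.1),

$$e=\beta e_-+\sum_\pi f^\pi R_\pi,\qquad f^\pi=e_+S_\pi,\qquad\|f^\pi\|_N\lesssim h. \tag{10}$$

*Step 2: a fixed denominator.* For a basis vector $\mathbf n$ of chart $\pi$, let $\psi=f^\pi\mathbf n$. From $e\equiv c^TG$ and (p.3),

$$\psi=\big(c^TG/\beta-e_-\big)S_\pi\mathbf n .$$

Hence $\psi$ is rational, and its denominator divides a polynomial of degree $O(1)$ that is independent of $N$ and $c$. Since $f^\pi\in H_\infty$ and $\mathbf n$ is polynomial, $\psi$ has no finite pole in the closed right half plane. The poles of $\beta e_-$ are among those of $\beta$.

There is therefore one Hurwitz polynomial $\Delta$ of degree $O(1)$, independent of $N$ and $c$, such that $\Delta\beta e_-$ and all $\Delta\psi$ are polynomial. Let $\mathcal F$ be the corresponding space from Lemma 5. It contains the entries of $\beta e_-$.

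*Step 3: replacement of $f^\pi$.* By (p.4), $f=f^\pi$ may be replaced in (10) by any stable row that has the same products $\psi$ with the basis vectors. Their supports are disjoint and can be treated separately. Entries outside all supports are set to zero.

- For $\mathbf n=\mathbf 1_a$, the entry $f_a=\psi$ already lies in $\mathcal F$.

- For a pair with $k=0$, one has $\psi=\gamma f_a-f_b\in\mathcal F$. Replace $(f_a,f_b)$ by $(\psi/\gamma,0)$ if $N_a\le\gamma N_b$, and by $(0,-\psi)$ otherwise. This does not increase $\|f\|_N$.

- For a pair with $k\ge1$, let $\rho^k=N_a/(\gamma N_b)$. On the imaginary axis,
$$|\psi|\le\gamma|s_\omega|^k\|f_a\|_\infty+\|f_b\|_\infty\lesssim\frac h{N_b}\big(1+|s_\omega/\rho|^k\big).$$
Split $\psi$ as in (9), and replace $f_a\mathbf 1_a^T+f_b\mathbf 1_b^T$ by
$$\gamma^{-1}\psi_k\mathbf 1_a^T-\psi_0\mathbf 1_b^T+\sum_{j=1}^{k-1}\vartheta_j\Xi_j .$$
By (7), the product with $\mathbf n$ is unchanged. Multiplied by $N_b$, the bound of Lemma 5 becomes
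$$N_a\|\gamma^{-1}\psi_k\|_\infty+N_b\|\psi_0\|_\infty+\sum_j|\vartheta_j|\gamma^{-j/k}N_b^{1-j/k}N_a^{j/k}\lesssim h. \tag{11}$$

*Step 4: the list of rows.* Choose an Auerbach basis of $(\mathcal F,\|\cdot\|_\infty)$, i.e., a basis whose elements and coordinate functionals all have norm one. Every finite-dimensional normed space has such a basis. Form the rows $\varphi\mathbf 1_j^T$ and $\varphi\mathbf 1_j^TR_\pi$ for all basis elements $\varphi$, coordinates $j$ and charts $\pi$. Each acts only on $u$ or only on $w$, and has peak gain $O(1)$ by Lemma 2. Add the rows $\gamma^{j/k}\Xi_jR_\pi$, $1\le j\le k-1$, of all chains.

This list has $O(1)$ members and does not depend on $N$ or $c$. By (10) and (11), it satisfies (8) with complex coefficients. Since $G$ and $M$ are real, taking real parts gives (8) for the real and imaginary parts of the listed rows. ∎

## 5 Observer Design

In a chain (6) with $a\le m$, the input has a known bound and the output noise an unknown one. This is the setting of Proposition 1. For $a>m$ the roles are reversed, and this case is treated first.

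### 5.1 A Differentiator for Unknown Derivative Bounds

Let $L_0$ be known and normalized to one. The differentiator works in epochs $[t_l,t_{l+1})$ with $t_0=0$. For $\tau=t-t_l>0$, let $P_t$ be the least squares fit to $\eta$ on $[t_l,t]$ by a polynomial of degree less than $k$. Put $\tilde f_j(t)=P_t^{(j)}(t)$.

Let $\Pi$ be the reproducing kernel of these polynomials in $L_2(0,1)$, and let $\Lambda$ be the maximum of $|\partial_1^j\Pi(1,b)|$ over $j<k$ and $b\in[0,1]$. Then

$$\tilde f_j(t)=\tau^{-j}\int_0^1\partial_1^j\Pi(1,b)\,\eta(t_l+\tau b)\,db. \tag{12}$$

The epoch ends at

$$t_{l+1}=\inf\{t>t_l:|\eta(t)-\tilde f_0(t)|>2\Lambda+1\}.$$

Its final values are stored and extrapolated during the next epoch according to

$$\bar f_j(t_{l+1})=\tilde f_j(t_{l+1}^-),\qquad\dot{\bar f}_j=\bar f_{j+1},\qquad1\le j\le k-1,$$

with $\bar f_k=0$ and $\bar f_j(0)=0$. The output $\hat f_j$ is the point closest to $\bar f_j$ in the interval

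$$\big[\tilde f_j-2\Lambda\tau^{-j},\ \tilde f_j+2\Lambda\tau^{-j}\big], \tag{13}$$

and $\hat f_j=\bar f_j$ at $\tau=0$. The implementation needs $2k$ states: $k$ moments of $\eta$, the clock $\tau$ and the stored values.

**Proposition 2.** If $L_0$ is known, this differentiator is order optimal and its restart times do not accumulate.

*Proof.* The fit reproduces the Taylor polynomial of $f$ at $t$. Hence (12) gives

$$|\tilde f_j(t)-f^{(j)}(t)|\le\Lambda\tau^{-j}\Big(1+\tau^k\sup_{[t_l,t]}|f^{(k)}|\Big). \tag{14}$$

If $W\ge L_1$ bounds $|f^{(k)}|$ globally, the case $j=0$ shows that every epoch lasts at least $W^{-1/k}$. The algorithm commutes with scaling of time, so let $L_1=1$. Two facts are needed, with constants depending only on $k$.

*(a) An epoch with $t_l\ge t_*$ lasts at least one time unit, and (13) contains $f^{(j)}(t)$ for $\tau\le1$.* This follows from (14).

*(b) If $\tau\ge1$ and $t\ge t_*+\frac12$, then $\tilde f_j(t)-f^{(j)}(t)=O(1)$, including the left limit at the end of the epoch.* Indeed, differentiating the normal equations gives

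$$\dot{\tilde f}_j=\tilde f_{j+1}+\partial_1^j\Pi(1,1)\,\tau^{-j-1}(\eta-\tilde f_0),\qquad\tilde f_k=0,$$

almost everywhere. On $[t-\frac12,t]$, the clock is at least $\frac12$ and $|\eta-\tilde f_0|\le2\Lambda+1$. There, the errors $\varepsilon_j=\tilde f_j-f^{(j)}$ satisfy

$$\varepsilon_0=O(1),\qquad\dot\varepsilon_j=\varepsilon_{j+1}+O(1)\quad(j<k-1),\qquad\dot\varepsilon_{k-1}=O(1).$$

The polynomial $\sum_{j<k}\varepsilon_j(t)(t'-t)^j/j!$ in $t'$ thus differs from $\varepsilon_0(t')$ by $O(1)$ on that interval. It is bounded on an interval of length $\frac12$, so its coefficients are $O(1)$.

Now let $t\ge t_*+2$. If $\tau\ge1$, then (b) and (13) give (4). If $\tau<1$, then $t_l>t_*+1$. The previous epoch lasted at least one unit, either by (a) or because it began before $t_*$. By (b), the stored values have errors $O(1)$ at $t_l$, and hence also at $t$. By (a), projecting them onto (13) does not increase these errors. This proves (4) with $T=t_*+2$.

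For $t_*=0$ the same argument covers all $t\ge0$, with the initial values of $f$ as the stored errors of the first epoch. This gives iii) of Definition 3. Applied with $W$ in place of $L_1$, it also gives the global bound in ii). ∎

### 5.2 The Observer

The observer consists of (2), estimators for the elementary signals $z_l=g_l*d$, and a static map that combines them. All filters start at rest.

**Elementary signals.** In cases i) and ii) of Definition 5, take $\hat z_l=0$. For each chain, (7) provides a filter $Q_\eta\in\mathcal R$ with $Q_\eta M=(\Xi_0+\mathbf 1_b^T)R_\pi$. Generate

$$\hat\eta=Q_\eta*r,\qquad\dot\zeta=(\mathrm i\omega I+J_k)\zeta-\ell\hat\eta .$$

Apply a differentiator to the real and imaginary parts of $e^{-\mathrm i\omega t}(\hat\eta-\zeta_0)$. For $a\le m$, use Proposition 1 with $L_1=1/\gamma$. For $a>m$, use Proposition 2 with $L_0=1$. With the resulting complex outputs $\hat f_j$, the estimates $\hat z_l$ are the real and imaginary parts of $\gamma^{j/k}(\zeta_j+e^{\mathrm i\omega t}\hat f_j)$.

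A *transient* is a signal $C'e^{A't}B'x_0$ with fixed matrices and $A'$ Hurwitz.

**Lemma 6.** There is a constant $\mu_0=O(1)$ with the following property. For all $N,R>0$ there is a time $T$ such that, for $|x_0|\le R$ and $N$-admissible $d$,

$$|\hat z_l(t)-z_l(t)|\le\mu_0N^{\alpha_l}\qquad\text{for all }t\ge T\text{ and all }l.$$

The $\hat z_l$ are bounded on $[0,\infty)$, uniformly over these data. For $x_0=0$ one may take $T=0$.

*Proof.* In cases i) and ii), the claim is the bound on the peak gain. For a chain, $\delta=\hat\eta-\eta$ is a transient by (3). It is absorbed in the channel whose bound is unknown. More precisely, transients are added to $\xi$, $v_a$ and $v_b$ such that (6) holds with $\hat\eta$ in place of $\eta$.

If $a\le m$, take

$$\delta v_a=0,\qquad\delta\xi(t)=\int_t^\infty e^{(\mathrm i\omega I+J_k)(t-t')}\ell\,\delta(t')\,dt',\qquad\delta v_b=\delta-\delta\xi_0 .$$

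If $a>m$, take $\delta v_b=0$ and $\delta\xi_0=\delta$, and solve the rows of (6) successively for $\delta\xi_1,\dots,\delta\xi_{k-1},\delta v_a$. These are linear combinations of $\delta$ and its derivatives, and hence transients.

In both cases, $f=e^{-\mathrm i\omega t}(\xi_0+\delta\xi_0-\zeta_0)$ satisfies

$$f^{(j)}=e^{-\mathrm i\omega t}(\xi_j+\delta\xi_j-\zeta_j)\quad(j<k),\qquad f^{(k)}=\gamma^{-1}e^{-\mathrm i\omega t}(v_a+\delta v_a).$$

The differentiator input is $f+e^{-\mathrm i\omega t}(v_b+\delta v_b)$. By (p.1), the known bound holds for all $t\ge0$. After a time that is uniform for $|x_0|\le R$, one may use $(L_0,L_1)=(2N,1/\gamma)$ or $(1,2N/\gamma)$, respectively. Multiplying (4) by $\gamma^{j/k}$ gives the claim once $\delta\xi$ has decayed. For $x_0=0$ all transients vanish, and Definition 3 iii) applies. ∎

**Combination.** Consider the linear space of relations

$$\mathcal L=\Big\{(c,\theta)\in\mathbb R^n\times\mathbb R^{n_g}:c^TG\equiv\sum_l\theta_lg_l\Big\}.$$

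Choose a basis $(c^i,\theta^i)$ and the filters $Q_i\in\mathcal R$ with $Q_iM=(c^i)^TG-\sum_l\theta^i_lg_l$. Let $\mu=\mu_0+1$. At each time, minimize $\sigma\ge0$ over $(\sigma,\tilde x,\tilde z)$ subject to

$$(c^i)^T\tilde x-(\theta^i)^T\tilde z=(Q_i*r)(t)\ \text{ for all }i,\qquad|\tilde z_l-\hat z_l(t)|\le\mu\sigma^{\alpha_l}\ \text{ for all }l, \tag{15}$$

where $\sigma^0=1$. This program is convex because $0\le\alpha_l\le1$. By Theorem 1 the $c^i$ span $\mathbb R^n$, so $\tilde z$ determines $\tilde x$. The minimum is therefore attained whenever (15) is feasible. Take the minimizer of least Euclidean norm, or $\tilde x=0$ if (15) is infeasible, and set

$$\hat x=x_L+\tilde x. \tag{16}$$

The map from the data of (15) to $\tilde x$ is semialgebraic and hence measurable. It is also bounded on bounded sets. To see this, consider the equations together with the inequalities for $\alpha_l=0$. If this linear system is consistent, it has a solution bounded linearly by its right-hand side [19]. That solution yields a bounded feasible $\sigma$.

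The accuracy of this observer is stated in

**Theorem 2.** There is a number $\kappa=\kappa(n,m,p,q)$ with the following property. For every system (1) satisfying Assumption 1, the observer (16) has at most $\kappa$ real state variables, and for all $N\ge0$ and $c\in\mathbb R^n$,

$$\operatorname{err}_N(c)\le\kappa\,h_N(c).$$

In particular, its error is at most $\kappa$ times that of any causal estimator, even one designed for the given $N$ and $c$. If $x_0=0$, then $|c^T(x(t)-\hat x(t))|\le\kappa h_N(c)$ for all $t\ge0$ and all $N$-admissible $d$.

*Proof.* The observer contains $O(1)$ filters, oscillators and differentiators, each of order $O(1)$.

Let $N>0$ and $|x_0|\le R$. By (3), the pair $(G*d,z)$ satisfies the equations in (15) up to a transient. These equations are linearly independent. Adding a suitable transient to $(G*d,z)$ therefore gives an exact solution $(x^*,z^*)$.

By Lemma 6 and $\mu>\mu_0$, the triple $(N,x^*,z^*)$ is feasible after a time that is uniform in $x_0$ and $d$. From then on the minimizer has $\sigma\le N$, so that

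$$|\tilde z_l-z_l^*|\le2\mu N^{\alpha_l}.$$

The difference $(\tilde x-x^*,\tilde z-z^*)$ solves the homogeneous equations of (15), and hence the corresponding equation for every element of $\mathcal L$. With $\theta$ from Theorem 1,

$$|c^T(\tilde x-x^*)|=|\theta^T(\tilde z-z^*)|\le2\mu\sum_l|\theta_l|N^{\alpha_l}\lesssim h_N(c).$$

By (3) and (16), $x-\hat x$ differs from $x^*-\tilde x$ by a transient. This proves the bound on $\operatorname{err}_N(c)$. For $x_0=0$ there are no transients and the argument holds for all $t\ge0$.

A $0$-admissible signal is $N$-admissible for every $N>0$, so the case $N=0$ follows from Lemma 1 ii). The comparison with other estimators is Lemma 1 i). ∎

The coefficients $\theta$ depend on $N$ and $c$, but they occur only in the analysis. Any known initial state can be treated like $x_0=0$ by setting $x_L(0)=x_0$. Together with Lemma 1, the theorem also gives

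**Corollary 1.** Under Assumption 1, the observer (16) has $\operatorname{err}_0(c)=0$ for every $c$ for which some causal estimator achieves this. If $(A,B,C,D)$ is strongly detectable, then $x-\hat x\to0$ whenever $|u|\le1$ and $w=0$.

### 5.3 Performance in a Control Loop

Add a control term $B_cu_c$ to the state equations in (1) and (2), and let $y_c=C_cx+D_cu_c$ be the regulated output. Assume that $D_c$ has full column rank, normalized to $D_c^TD_c=I$. Assume also that the Riccati equation for the cost $\int y_c^Ty_c\,dt$ has a stabilizing solution $X$. With the optimal gain $K$, the matrices $A_K=A+B_cK$ and $C_K=C_c+D_cK$ then satisfy

$$A_K^TX+XA_K+C_K^TC_K=0,\qquad B_c^TX+D_c^TC_K=0, \tag{17}$$

and $A_K$ is Hurwitz [20].

A causal controller $y\mapsto u_c$ is called *stabilizing at level $N$* if, for all $x_0$ and all $N$-admissible $d$, every closed-loop solution on an interval $[0,t]$, $t\ge0$, extends to $[0,\infty)$, and $x$ is bounded along every such extension. Its *peak performance* is defined as in Definition 1, with $|y_c(t)|$ in place of the estimation error.

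**Theorem 3.** Under these assumptions and Assumption 1, the controller $u_c=K\hat x$ is stabilizing at every level $N\ge0$. At each level, its peak performance is at most $\kappa'$ times that of any causal controller stabilizing at that level. The factor $\kappa'$ depends only on $n,m,p,q$ and the dimensions of $u_c$ and $y_c$.

*Proof.* Let $B_d=[B\ E]$ and $\varepsilon=u_c-Kx$. For any controller,

$$y_c=H*d+\Theta*\varepsilon+C_Ke^{A_Kt}x_0, \tag{18}$$

where $H=C_K(sI-A_K)^{-1}B_d$ and $\Theta=D_c+C_K(sI-A_K)^{-1}B_c$. By (17), $\Theta^\sim\Theta=I$. Hence $\Theta$ has peak gain $O(1)$ by Lemma 2. Let $\Gamma_H$ be the supremum of $|(H*d)(t)|$ over $t$ and $N$-admissible $d$. Let $\Gamma_K$ be the largest value of $h_N$ on the rows of $K$.

For $u_c=K\hat x$, the error $\hat x-x$ does not depend on $u_c$ and is uniformly bounded for $|x_0|\le R$. The loop is thus the stable system $\dot x=A_Kx+B_c\varepsilon+B_dd$ with bounded inputs. By (18) and Theorem 2, its performance is $\lesssim\Gamma_H+\Gamma_K$.

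Now consider any stabilizing controller with performance less than $\Gamma$. It remains to show that $\Gamma_H+\Gamma_K\lesssim\Gamma$. Equation (17) implies

$$\frac d{dt}Xx=-A_K^TXx-C_K^Ty_c+XB_dd,\qquad\varepsilon=D_c^Ty_c+B_c^TXx .$$

Since $x$ is bounded, the first equation can be integrated backward from infinity. This gives

$$\varepsilon(t)+\Psi(t)=D_c^Ty_c(t)+\int_0^\infty B_c^Te^{A_K^T\tau}C_K^Ty_c(t+\tau)\,d\tau,$$

where

$$\Psi(t)=\int_0^\infty B_c^Te^{A_K^T\tau}XB_d\,d(t+\tau)\,d\tau .$$

The kernel acting on $y_c$ is the transposed impulse response of $\Theta$. Therefore $|\varepsilon(t)+\Psi(t)|\lesssim\Gamma$ for all large $t$, uniformly for $|x_0|\le R$.

Fix a reference solution with $x_0=0$ and $d=0$. Along it, $\Psi=0$ and hence $|\varepsilon(t)|\lesssim\Gamma$ for large $t$. Every admissible $d$ that vanishes on $[0,t]$ admits a solution that agrees with the reference up to time $t$. Thus $|\Psi(t)|\lesssim\Gamma$ for such $d$. Since $\Psi(t)$ depends only on the future of $d$, this bound holds for every admissible $d$. Consequently,

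$$|\varepsilon(t)|\lesssim\Gamma\quad\text{for all large }t,\text{ uniformly in }d\text{ and }|x_0|\le R. \tag{19}$$

By (18) and (19), $\limsup_{t\to\infty}|(H*d)(t)|\lesssim\Gamma$ for each admissible $d$. Concatenating ever longer worst-case input segments gives $\Gamma_H\lesssim\Gamma$.

Finally, add to the reference a solution from Definition 2 that is shifted to end at a large time $t$. This leaves $y$ and $u_c$ unchanged on $[0,t]$. It changes $\varepsilon(t)$ by $-K$ times the final state of the added solution. Hence (19) gives $\Gamma_K\lesssim\Gamma$. ∎

### 5.4 Summary of the Design Procedure

1. Choose any stabilizing gain in (2) and form $G$ and $M$.
2. Compute the charts of Lemma 4, the chains (6) and the rows $g_l$ of Theorem 1.
3. Estimate the elementary signals according to Table 1.
4. Compute a basis of $\mathcal L$ and combine the estimates by (15) and (16).

None of these steps uses $N$.

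**Table 1.** Estimators for the elementary signals.

| Signal | Estimator | Error order |
|---|---|---|
| filtered input $u$ | zero | $1$ |
| filtered noise $w$ | zero | $N$ |
| state $j$ of a chain driven by $u$ | Proposition 1 | $N^{1-j/k}$ |
| state $j$ of a chain driven by $w$ | Proposition 2 | $N^{j/k}$ |

## 6 Examples

**A slope that the SCB misses.** For $\epsilon>0$, consider

$$\dot x_1=x_2+\epsilon u,\qquad\dot x_2=u,\qquad y=x_1+w .$$

This system is strong\* detectable, with an invariant zero at $-1/\epsilon$. The linear observer of [6] estimates $x_2$ through the filter $s/(1+\epsilon s)$ and has $\operatorname{err}_N(\mathbf 1_2)=2N/\epsilon$.

The signal $f=x_1-\epsilon x_2$ satisfies $\dot f=x_2$, $\ddot f=u$ and $\epsilon\dot f+f=y-w$. Along the solutions of Definition 2, $|f|\le N$. Hence $|\dot f(0)|\le2N/\tau+\tau/2$ for every $\tau>0$, which gives $h_N(\mathbf 1_2)\le2\sqrt N$. The linear observer thus exceeds the lower bound by a factor of at least $\sqrt N/\epsilon$, which is unbounded in fixed dimension.

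The kernel of $M$ is spanned by $\big(s^2/(1+\epsilon s),\,-1\big)^T$. Its first entry behaves like $s^2$ below the frequency $1/\epsilon$ and like $s/\epsilon$ above it. The SCB records only the second monomial. The first corresponds to Levant's differentiator applied to $y$ after the filter $1/(1+\epsilon s)$.

In the manner of (15), surround the two estimates of $x_2$ by intervals of radii $2\sigma/\epsilon$ and $\mu_2\sqrt\sigma$, and increase $\sigma$ until they meet. For $x_0=0$, the common point has error at most $2\min\{2N/\epsilon,\ \mu_2\sqrt N\}$ for all $\epsilon$ and $N$.

**A rising slope.** Consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-2x_2+u,\qquad y=-x_1-2x_2+u+w .$$

There is a double zero at the origin, so the system is not strongly detectable. The solutions of Definition 2 satisfy $|x_1|\le1$, $|x_2|\le1$ and $|\ddot x_1|\le N$. One of them is $x_1=\frac12\sin\omega t$ with $\omega=\min\{1,\sqrt N\}$. Therefore

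$$\tfrac12\min\{1,\sqrt N\}\le h_N(\mathbf 1_2)\le2\min\{1,\sqrt N\}.$$

The kernel of $M$ is spanned by $\big(-1,\ s^2/(s+1)^2\big)^T$. At low frequencies, this is a chain of length two driven by $w$, to which Proposition 2 applies. The observer recovers $x_2$ with asymptotic error $O(\sqrt N)$, although no estimator recovers $x_1$ even for $N=0$.

## 7 Discussion and Outlook

For regular detectable systems, neither ignorance of the noise amplitude nor a bounded observer order costs more than a factor determined by the dimensions. Two types of differentiators, linear filters and a convex program suffice for all such systems. Under the assumptions of Theorem 3, the same holds for peak performance in a control loop.

The construction is not tuned for implementation. The factor $\kappa$ has not been evaluated, and the observer order may be much larger than $n$. Some internal states, such as $\zeta$, may grow in the realization given here. For unknown $x_0$, convergence is asymptotic rather than in fixed time, and the transient depends on the system and on $N$. The bound on $u$ must be valid, and all noise channels share one unknown amplitude.

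It remains open how small the order can be made while keeping a system-independent factor, and how this factor must grow with the dimensions. Sampled measurements and time-varying systems are further natural directions.

## Appendix A: Proof of Lemma 5

After translating and scaling $s$, one may assume $\omega=0$ and $\rho=1$. Let $n_\Delta=\deg\Delta$. In this proof, "bounded" means bounded in terms of $n_\Delta$ and $k$.

Divide the annulus $1<|s|<2$ into $n_\Delta+1$ open annuli of equal width. One of them contains no root of $\Delta$. Let $\mathcal A$ be its closed middle third and $\mathcal C$ its central circle. Every root of $\Delta(s)(s+3)^k$ has distance at least $\delta=1/(3n_\Delta+3)$ from $\mathcal A$.

First, $\psi$ is shown to be bounded on $\mathcal A$. The rational function $g=\psi/(s+3)^k$ satisfies $|g|\le2$ on the imaginary axis, and hence in the right half plane. Let $z$ run through the roots of $\Delta(s)(s+3)^k$. The maximum principle, applied to $g(s)\prod_z(s-z)/(s+\bar z)$ in the left half plane, gives there

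$$|g(s)|\le2\prod_z\frac{|s+\bar z|}{|s-z|}.$$

Since $|s+\bar z|\le2|s|+|s-z|$, each factor is at most $1+4/\delta$ on $\mathcal A$. This proves the claim.

Write $\psi=\psi_{\rm in}+\psi_{\rm out}$, where $\psi_{\rm in}$ is the sum of the principal parts at the poles inside $\mathcal C$. Cauchy's formula on the two boundary circles of $\mathcal A$ shows that both summands are bounded on $\mathcal C$. By the maximum principle, $\psi_{\rm in}$ is bounded outside $\mathcal C$ and $\psi_{\rm out}$ is bounded inside $\mathcal C$. On the part of the imaginary axis inside $\mathcal C$, the difference $\psi_{\rm in}=\psi-\psi_{\rm out}$ is bounded as well. Thus $\|\psi_{\rm in}\|_\infty$ is bounded.

The Taylor coefficients $\vartheta_0,\dots,\vartheta_{k-1}$ of $\psi_{\rm out}$ at the origin are bounded by Cauchy's estimates. Define

$$\psi_0=\psi_{\rm in}+\vartheta_0,\qquad\psi_k=s^{-k}\Big(\psi_{\rm out}-\sum_{j<k}\vartheta_js^j\Big).$$

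The function $\psi_k$ is holomorphic inside $\mathcal C$ and bounded on $\mathcal C$, so it is bounded inside. On the imaginary axis outside $\mathcal C$, it is bounded because $|\psi_{\rm out}|\le1+|s|^k+\|\psi_{\rm in}\|_\infty$.

Both $\psi_0$ and $\psi_k$ are therefore proper, and their denominators divide $\Delta$. Hence they belong to $\mathcal F$, and (9) holds with the asserted bound. ∎
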